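# The Distance Between Solutions of Random Inverse Singular Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a given solution of an inverse singular value problem lies from the next one, when the $m$-by-$n$ basis matrices ($m>n$) are Gaussian and the prescribed singular values are positive and distinct. The scale is $1/\kappa$, where $\kappa$ is the mean curvature of the surface of matrices with these singular values. For $0<s\le1$, another solution lies within distance $s/\kappa$ with probability of exact order $s$, uniformly in the dimensions and the spectrum. If $n$ and the product of $\kappa$ with the smallest gap are large, the distance has order $1/\kappa$ with probability close to one, and the mean number of nearby solutions obeys an explicit limit formula. For fully Gaussian test problems with $n<m=O(n)$, the distance has exact order $(n\log n)^{-1/2}$ in probability.

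**Keywords.** Inverse problem, singular value, separation of solutions, mean curvature, random matrix

**AMS subject classifications.** 15A29, 65F18, 60B20, 53C65

## 1 Introduction

Consider real $m$-by-$n$ matrices $A_0,\dots,A_n$ and the family
$$A(\mathbf c)=A_0+\sum_{j=1}^nc_jA_j,\qquad \mathbf c\in\mathbb R^n.$$
The inverse singular value problem (ISVP) asks for a vector $\mathbf c$ such that $A(\mathbf c)$ has prescribed singular values $\sigma^*=(\sigma_1^*,\dots,\sigma_n^*)^T$. We assume throughout that $m>n$ and $\sigma_1^*>\dots>\sigma_n^*>0$.

Chu [4] introduced a Newton-type method for the ISVP, and Bai and Xu [1] gave an inexact version. They prove that their iteration converges when started near a solution $\mathbf c^*$, but caution that its limit may differ from $\mathbf c^*$ [1, Remark 4.11]. They repeat this caution in their experiments, where the basis matrices are Gaussian. This suggests a question about the problem itself: *how far from $\mathbf c^*$ is the next solution?* We denote this distance by $\rho$. It bounds the radius of every ball from which an iteration converges to $\mathbf c^*$, provided only that the iteration leaves solutions fixed.

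Local convergence theorems, including the later ones in [7, 14], can give only lower bounds for $\rho$. The same is true of general separation estimates such as [5]. Random symmetric problems with far fewer parameters than eigenvalues have a unique solution [3]. Integral geometry has been used to count all zeros of random systems [6, 13] and all eigenvalue crossings in random families [2]. We know of no earlier determination of the order of $\rho$.

In Sections 2–4 we fix $\mathbf c^*$ and a matrix $B$ with singular values $\sigma^*$. We let $A_1,\dots,A_n$ have independent standard Gaussian entries and choose $A_0$ so that $A(\mathbf c^*)=B$. Put
$$\kappa^2=\sum_{i<j}\Big(\frac2{(\sigma_i^*-\sigma_j^*)^2}+\frac2{(\sigma_i^*+\sigma_j^*)^2}\Big)+(m-n)^2\sum_{i}\frac1{(\sigma_i^*)^2},\tag{1}$$
and let $g_*=\min_i(\sigma_i^*-\sigma_{i+1}^*)$, where $\sigma_{n+1}^*=0$. We prove that
$$cs\le\Pr(\rho\le s/\kappa)\le Cs,\qquad 0<s\le1,$$
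with absolute constants. When $n$ and $\kappa g_*$ are large, we show that $\kappa\rho$ is also bounded above in probability, and we compute the mean number of nearby solutions. The upper bounds for $\rho$ assert that solutions exist. We obtain them by adding one parameter, so that the solutions form a curve, and showing that this curve must turn.

Section 2 describes the geometry of the problem, and Section 3 introduces the curve. The main theorems are proved in Section 4 and applied to the test problems of [1] in Section 5. Section 6 lists some remaining questions.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma(X)$ for the vector of singular values of $X$. We identify $\mathbb R^{m\times n}$, under the Frobenius inner product, with $\mathbb R^N$, where $N=mn$, and we put $d=N-n$. The matrix $\operatorname{diag}(x)$ is $m$-by-$n$. By orthogonal invariance we take $B=\Sigma_*:=\operatorname{diag}(\sigma^*)$. The number of solutions with $0<\|\mathbf c-\mathbf c^*\|\le r$ is $\mathcal N(r)$. Unless stated otherwise, $c$, $C$ and $C_0$ are positive absolute constants.

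## 2 The Surface of Matrices with Given Singular Values

In this section we collect some facts about
$$\mathscr G=\{U\Sigma_*V^T: U,V\text{ orthogonal}\},$$
a compact manifold of dimension $d$.

Let $\mathscr R$ be the list consisting of the vectors $e_i-e_j$ and $e_i+e_j$ ($i<j$) and of $m-n$ copies of each $e_i$. To its members $\alpha$ we attach, respectively, the matrices
$$F_\alpha=(e_ie_j^T+e_je_i^T)/\sqrt2,\qquad (e_ie_j^T-e_je_i^T)/\sqrt2,\qquad e_le_i^T\quad(l>n).$$
These form an orthonormal basis of the matrices with zero diagonal.

Suppose that $X=U\operatorname{diag}(x)V^T$ has positive, distinct singular values $x$. For $p\in\mathbb R^n$, the gradient of $p\cdot\sigma(X)$ is
$$\Phi_p(X)=U\operatorname{diag}(p)V^T.$$
The derivative $D\Phi_p(X)$ annihilates all matrices $U\operatorname{diag}(\xi)V^T$. Rotating $U$ and $V$ in coordinate planes gives
$$D\Phi_p(X)[UF_\alpha V^T]=\frac{\alpha\cdot p}{\alpha\cdot x}\,UF_\alpha V^T.\tag{2}$$
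Taking the trace, and then its gradient, we obtain the Laplacians
$$\Delta\sigma(X)=h(x):=\sum_{\alpha\in\mathscr R}\frac{\alpha}{\alpha\cdot x},\qquad 
\Delta\Phi_p(X)=-U\operatorname{diag}\Big(\sum_\alpha\frac{(\alpha\cdot p)\,\alpha}{(\alpha\cdot x)^2}\Big)V^T.\tag{3}$$

Define
$$a_\alpha=\frac{\alpha}{\alpha\cdot\sigma^*},\qquad h=\sum_\alpha a_\alpha,\qquad S=\sum_\alpha a_\alpha a_\alpha^T,\qquad \theta=\frac{\operatorname{tr}S}{\kappa^2},\qquad b^2=\frac{\|S\|}{\kappa^2}.$$
By (2), the mean curvature vector of $\mathscr G$ at $U\Sigma_*V^T$ is $-U\operatorname{diag}(h)V^T$. The first assertion below is a classical identity from the theory of Calogero–Moser systems.

**Lemma 2.1** *We have $\|h\|=\kappa$, $b^2\le\theta\le1$, and $b^2\le8/(\kappa g_*)$.*

**Proof:** The Laplacian of $v(x)=\prod_{i<j}(x_i^2-x_j^2)$ is an alternating polynomial in the $x_i^2$ of lower degree than $v$, so it vanishes. Hence $\|\nabla\log v\|^2=-\Delta\log v$, which at $\sigma^*$ is the first sum in (1). Moreover, $h(x)=\nabla\log v+(m-n)(1/x_i)_i$. These two vectors are orthogonal because $\sum_{i\ne j}(x_i^2-x_j^2)^{-1}=0$. Thus $\|h\|=\kappa$.

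The trace of $S$ is (1) with $m-n$ in place of $(m-n)^2$, so $b^2\le\theta\le1$. Finally, $\kappa g_*\ge1$, and therefore
$$\|S\|\le\max_i\sum_{j\ne i}\frac2{(\sigma_i^*-\sigma_j^*)^2}+\frac{m-n}{(\sigma_n^*)^2}\le\frac{2\pi^2}{3g_*^2}+\frac\kappa{g_*}\le\frac{8\kappa}{g_*}.\qquad\square$$

For $Y=U\Sigma_*V^T$, let $P$ be the $n$-by-$n$ matrix with $P_{ij}=U_{ji}V_{ji}$. Then $P\eta$ is the diagonal of $U^T\operatorname{diag}(\eta)V$, so $\|P\|\le1$. Put
$$\zeta=(I-P^T)\sigma^*,\qquad \zeta'=(I-P)\sigma^*.$$
The chord $z=Y-\Sigma_*$ has normal component $-\operatorname{diag}(\zeta)$ at $\Sigma_*$ and normal component $U\operatorname{diag}(\zeta')V^T$ at $Y$.

## 3 The Curve of Solutions

In this section $\mathscr M\subset\mathbb R^N$ is any compact smooth manifold of codimension $n<N$, without boundary, that contains $0$. Let $\Pi_z$ be the projector onto its normal space at $z$, and define a measure on $\mathscr M$ by
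$$d\mu_t(z)=(2\pi t^2)^{-d/2}e^{-\|z\|^2/2t^2}\,dz.$$
For a standard Gaussian $N$-by-$n$ matrix $M$, let $\rho$ and $\mathcal N(r)$ refer to the nonzero solutions of $Mx\in\mathscr M$. The ISVP is the case $\mathscr M=\mathscr G-\Sigma_*$, with $x=\mathbf c-\mathbf c^*$.

We realize $M$ as the restriction of a standard Gaussian $N$-by-$(n+1)$ matrix $\widehat M$ to the hyperplane $w^\perp$, where $w$ is an independent standard Gaussian vector. Put
$$\Gamma=\{x\in\mathbb R^{n+1}:\widehat Mx\in\mathscr M\},\qquad \widehat J=\Pi_0\widehat M.$$
The solutions are then the points of $\Gamma$ at which $w\cdot x=0$.

**Lemma 3.1** *Almost surely, the component $\Gamma_0$ of $\Gamma$ through $0$ is a smooth closed curve with tangent line $\ker\widehat J$ at $0$, and $\rho\le\max_{x\in\Gamma_0}\|x\|$. In particular, a second solution exists.*

**Proof:** Almost surely $\widehat M$ is injective and $\widehat J$ has rank $n$. Away from $0$, the parametric transversality theorem shows that $\widehat M$ is almost surely transversal to $\mathscr M$. Hence $\Gamma$ is a compact one-dimensional manifold. The function $w\cdot x$ changes sign on $\Gamma_0$ at $0$, so it has another zero on $\Gamma_0$. $\square$

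For $x\in\Gamma$ with $\|x\|=t>0$, put $z=\widehat Mx$ and $y=\Pi_0z/t$. Choose orthonormal bases of $\mathbb R^{n+1}$ and of the normal space at $0$ whose first vectors point along $x$ and $y$. Then
$$\widehat J=\begin{bmatrix}\|y\|&g^T\\0&G\end{bmatrix},\qquad g\in\mathbb R^n.\tag{4}$$
For fixed $x$, conditionally on $\widehat Mx=z$, the vector $g$ is standard Gaussian and independent of the rest of $\widehat M$.

**Lemma 3.2** *(i) We have*
$$\mathbb E\,\mathcal N(r)=\sqrt{\frac2\pi}\int_0^r\frac{dt}{t^2}\int\|\Pi_zz\|\,d\mu_t(z).\tag{5}$$
*A restriction on $(t,z)=(\|x\|,Mx)$ may be imposed on both sides.*

*(ii) Consider a property of $(x,\widehat M)$ that is invariant under orthogonal changes of coordinates in $\mathbb R^{n+1}$. Suppose that its probability, given $\widehat Mx=z$ and everything except $g$, is at most $p(z)$. Then the mean number of points of $\Gamma$ of norm $t$ with this property is at most*
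$$2\int\min\{1,2\sqrt{p(z)}\}\,d\mu_t(z).$$

**Proof:** We use the Kac–Rice formula for preimages of a submanifold [12]. For a Gaussian linear map $M$, an $n$-dimensional manifold $\mathscr D$ avoiding $0$, and a weight $\chi\ge0$, it reads
$$\mathbb E\sum_{x\in\mathscr D,\ Mx\in\mathscr M}\chi=\int_{\mathscr D}\int_{\mathscr M}\varphi_x(z)\,\mathbb E\big[\chi\,|\det(\Pi_zM|_{T_x\mathscr D})|\ \big|\ Mx=z\big]\,dz\,dx,$$
where $\varphi_x$ is the density of $Mx$. A standard Gaussian $k$-by-$k$ matrix $G_k$ satisfies $\operatorname{vol}(S^k)\,\mathbb E|\det G_k|=2(2\pi)^{k/2}$.

In (i), the determinant has one column $\Pi_zz/t$ and $n-1$ standard Gaussian columns. Polar coordinates give (5).

In (ii), $\mathscr D$ is a sphere and all $n$ columns are standard Gaussian. If $D$ denotes the determinant and $\chi$ the indicator of the property, the mean number is
$$2\int\frac{\mathbb E[\chi|D|]}{\mathbb E|D|}\,d\mu_t.$$
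The vector $g$ enters through a term of rank one, so $D$ is affine in $g$. Every Gaussian variable $D$, of any mean, satisfies $\mathbb ED^2\le(1+\pi/2)(\mathbb E|D|)^2$. The Cauchy–Schwarz inequality in $g$ therefore bounds the ratio by $2\sqrt{p(z)}$. $\square$

## 4 Separation Analysis

We now take $\mathscr M=\mathscr G-\Sigma_*$, so that $\|y\|=\|\zeta\|/t$ and $\|\Pi_zz\|=\|\zeta'\|$. We write $s=\kappa t$ and $\Theta(t)=\mu_t(\mathscr M)$.

The volume on $\mathscr G$ is a multiple of the image of Haar measure. The substitution $(U,V)\mapsto(U^T,V^T)$ preserves $\|z\|$ and transposes $P$. Hence $\zeta$ and $\zeta'$ have the same distribution under $\mu_t$.

### 4.1 Preliminary Lemmas

We begin with two known Gaussian inequalities.

**Lemma 4.1** (Šidák [11]) *If $X_1,\dots,X_k$ are jointly Gaussian and centered, then $\Pr(|X_j|\le t_j\text{ for all }j)\ge\prod_j\Pr(|X_j|\le t_j)$. Consequently, $\mathbb E\prod_jf_j(|X_j|)\ge\prod_j\mathbb Ef_j(|X_j|)$ for nonnegative, nonincreasing $f_j$.*

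**Lemma 4.2** (Sudakov; see [10, Theorem 3.18]) *If the unit vectors $v_1,\dots,v_k$ have mutual distances at least $\delta$ and $w$ is standard Gaussian, then $\mathbb E\max_jw\cdot v_j\ge c\delta\sqrt{\log k}$.*

This maximum has variance at most one. Thus the numbers $w\cdot v_j$ all have the same sign with probability at most $C/(\delta^2\log k)$.

Let $\nu_t$ be the probability law of $\Phi_{\sigma^*}(\Sigma_*+tE)-\Sigma_*$, where $E$ is standard Gaussian. In other words, we perturb $\Sigma_*$ and lift the result back to $\mathscr G$. The next lemma compares $\mu_t$ with $\nu_t$ without any loss in the dimension.

**Lemma 4.3** *For all $t>0$,*
$$\mu_t\le e^{C_0s^2}\nu_t\qquad\text{and}\qquad\int(\|\zeta\|/t)^4\,d\mu_t\le C(s),$$
*where $C(s)$ is an increasing function of $s$ alone.*

**Proof:** Write $X=U\operatorname{diag}(\sigma^*+\xi)V^T$ and $z=U\Sigma_*V^T-\Sigma_*$, where $\xi$ ranges over the set on which all $1+a_\alpha\cdot\xi$ are positive. By (2), $dX=\prod_\alpha(1+a_\alpha\cdot\xi)\,d\xi\,dz$. Also,
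$$\|X-\Sigma_*\|_F^2=\|z\|^2+2\xi\cdot\zeta'+\|\xi\|^2.$$
Now let $\xi\sim N(0,t^2I)$ and $\Psi=\prod_\alpha(1-(a_\alpha\cdot\xi)^2)_+$. Since $(1+u)_+\ge(1-u^2)_+e^u$ and $\Psi$ is even,
$$\frac{d\nu_t}{d\mu_t}=\mathbb E\Big[e^{-\xi\cdot\zeta'/t^2}\prod_\alpha(1+a_\alpha\cdot\xi)_+\Big]\ge\mathbb E\big[\Psi\cosh\big(\xi\cdot(h-\zeta'/t^2)\big)\big].\tag{6}$$

For a standard Gaussian $\gamma$, the quantity $\mathbb E(1-a^2\gamma^2)_+$ is at least $1-a^2$, and it is at least $c/a$ when $a\ge1/2$. It is therefore at least $e^{-C_0a^2}$. Lemma 4.1 and $\operatorname{tr}S\le\kappa^2$ give $\mathbb E\Psi\ge q:=e^{-C_0s^2}$, which proves the first assertion.

Since $0\le\Psi\le1$ and $\Pr(|\gamma|\le q/2)\le q/2$, the right side of (6) is also at least
$$\frac q2\cosh\Big(\frac{q\|\zeta'-t^2h\|}{2t}\Big).$$
The $\mu_t$-integral of this function is thus at most one. This gives the moment bound for $\zeta'$, and hence for $\zeta$. $\square$

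Next we show that a typical chord leaves the tangent space by an amount of order $\kappa t^2$.

**Lemma 4.4** *(i) If $\eta$ is a unit vector with $\eta\cdot h\ge3\kappa/4$, then*
$$\nu_t\big(\eta\cdot\zeta\le\kappa t^2/4\big)\le\frac{2048b^2}{1+2048b^2}+Cbs+Cb^2s^4.$$
*(ii) If $s$ is fixed and $b\to0$, then, in $\nu_t$-probability,*
$$\frac{h\cdot\zeta}{\kappa^2t^2}\to\frac12,\qquad\frac{\|\zeta\|^2}{\kappa^2t^4}-\frac{1+2\theta}4\to0.$$

**Proof:** By scaling we take $\kappa=1$, so that $t=s$ and $\|a_\alpha\|\le b$. We may assume $bs^2\le1$, and hence $bs\le1$. Let $X_\tau$ be a standard Brownian motion in $\mathbb R^{m\times n}$ started at $\Sigma_*$. Put
$$\xi_\tau=\sigma(X_\tau)-\sigma^*,\qquad u_\alpha=a_\alpha\cdot\xi_\tau.$$
Let $T$ be the smaller of $s^2$ and the first time at which some $|u_\alpha|=1/2$. All processes are stopped at $T$, and $P$ and $\zeta$ are formed from the singular vectors of $X_\tau$.

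By (3) and Itô's formula, $d\xi=d\beta+\frac12h(\sigma^*+\xi)\,d\tau$ for a standard Brownian motion $\beta$. Formula (1), applied at $\sigma^*+\xi$, gives $\|h(\sigma^*+\xi)\|\le2$. Hence $\|\xi-\beta\|\le s^2$. Since $\sum\|a_\alpha\|^4\le b^2$, Doob's inequality yields
$$\mathbb E\sup_{\tau,\alpha}u_\alpha^4\le Cb^2s^4,\qquad\Pr(T<s^2)\le Cb^2s^4.\tag{7}$$
Moreover, $\mathbb E(\sum u_\alpha^2)^{1/2}\le s+bs^2\le2s$. Define
$$\tilde h=\sum_\alpha\frac{a_\alpha}{(1+u_\alpha)^2},\qquad\tilde S=\sum_\alpha\frac{a_\alpha a_\alpha^T}{(1+u_\alpha)^2}\preceq4S.$$
Then $\|\tilde h-h\|\le6b(\sum u_\alpha^2)^{1/2}$, so $\mathbb E\|\tilde h-h\|\le12bs$.

For any vector $p$, put $Q(p)=p^T(I-P)p\ge0$. As $\|P\|\le1$, both $\|P^Tp-p\|^2$ and
$$\sum_\alpha\langle\operatorname{diag}(p),UF_\alpha V^T\rangle^2=\|p\|^2-\|Pp\|^2\tag{8}$$
are at most $2Q(p)$. By (3), $\Delta Q(p)=(Pp)\cdot\tilde Sp\le4b^2\|p\|^2$. Therefore
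$$\mathbb EQ(p)\le2b^2\tau\|p\|^2.\tag{9}$$

Again by (3), $\Delta\zeta=P^T\tilde h$. The preceding estimates give
$$\zeta_T=\tfrac12Th+W_T+\mathbf e,\qquad\mathbb E\|\mathbf e\|\le7bs^3,\tag{10}$$
where $W$ is a vector martingale. By (2), its quadratic variation satisfies
$$\frac{d\langle p\cdot W\rangle}{d\tau}=\sum_\alpha\frac{\langle\operatorname{diag}(p),UF_\alpha V^T\rangle^2}{(1+u_\alpha)^2}\le8Q(p).\tag{11}$$
In particular, $\mathbb E(p\cdot W_T)^2\le8b^2s^4\|p\|^2$.

The event in (i) requires $T<s^2$, or $\|\mathbf e\|\ge s^2/16$, or $\eta\cdot W_T\le-s^2/16$. We bound these three probabilities by (7), Markov's inequality and Cantelli's inequality, respectively. This proves (i).

For (ii), it remains by (10) to show that $\|W_T\|^2=\theta s^4/2+o(1)$. Here $o(1)$ means convergence to zero in probability, in the norm of $L^1[0,T]$ in the case of a process. Put $Q_l=Q(e_l)$ and $\Omega=\sum_lQ_l=\operatorname{tr}(I-P)$. Then $\Delta\Omega=\operatorname{tr}(P^T\tilde S)\le4$, so $\mathbb E\Omega\le2s^2$.

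By (2) and (8), $\|\nabla Q_l\|^2\le8b^2Q_l$. Hence $\Delta(Q_l^2)\le24b^2Q_l$ and $\mathbb E\sum_lQ_l^2\le Cb^2s^4$. The columns of $U$ and $V$ are unit vectors, so $\sum_{j\ne l}|P_{lj}|\le Q_l$. It follows that
$$\mathbb E\|I-P\|_F^2\le2\,\mathbb E\sum_lQ_l^2\le Cb^2s^4.\tag{12}$$

By (7) and (12), $\Delta\Omega=\theta+o(1)$. By (2) and (8), $\|\nabla\Omega\|^2\le8\sum_\alpha Q(a_\alpha)$, whose mean is $O(b^2)$ by (9). Thus $\Omega_\tau=\theta\tau/2+o(1)$. Summing (11) over an orthonormal basis gives
$$\frac{d\operatorname{tr}\langle W\rangle}{d\tau}=\big(1+O(\max_\alpha|u_\alpha|)\big)\big(2\Omega-\|I-P\|_F^2\big)=\theta\tau+o(1).$$
Finally, by (11), the martingale $\|W\|^2-\operatorname{tr}\langle W\rangle$ has quadratic variation at most
$$32\sup_\tau\|W_\tau\|^2\int_0^T\|I-P\|_F\,d\tau.$$
This is $o(1)$ by (12), since $\mathbb E\sup_\tau\|W_\tau\|^2\le Cs^4$. Assertion (ii) follows. $\square$

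### 4.2 The Distance to the Next Solution

Our first theorem places no further restriction on the dimensions or the spectrum.

**Theorem 4.5** *There are absolute constants $c,C>0$ such that, for all $m>n\ge1$, all positive and distinct $\sigma_i^*$, and $0<s\le1$,*
$$cs\le\Pr(\rho\le s/\kappa)\le\mathbb E\,\mathcal N(s/\kappa)\le Cs.$$

**Proof:** For the upper bound we use the computation underlying Huisken's monotonicity formula [9]. The divergence theorem on $\mathscr M$, applied to $ze^{-\|z\|^2/2t^2}$, gives
$$t\Theta'(t)=\int\Big(\frac{\|z\|^2}{t^2}-d\Big)d\mu_t=\int\Big(\frac{\|\zeta'\|^2}{t^2}-h\cdot\zeta'\Big)d\mu_t\ge\int\frac{\|\zeta'\|^2}{2t^2}\,d\mu_t-\frac{\kappa^2t^2}2\Theta(t).\tag{13}$$
We have $\Theta(0+)=1$, and $\Theta(t)\le e^{C_0\kappa^2t^2}$ by Lemma 4.3. Hence, for $\kappa r\le1$,
$$|\Theta(r)-1|\le C\kappa^2r^2,\qquad\int_0^r\frac{dt}{t^3}\int\|\zeta'\|^2\,d\mu_t\le C\kappa^2r^2.\tag{14}$$
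By the Cauchy–Schwarz inequality, the interval $[r/2,r]$ contributes at most $C\kappa r$ to (5). Summing over dyadic intervals proves the upper bound.

For the lower bound, let $t=s/\kappa$ and $\tan\phi=s/(4K)$, with $K$ to be chosen. Call a point of $\Gamma$ of norm $t$ *flat* if it makes an angle at most $\phi$ with the line $\ker\widehat J$. By (4), the tangent of that angle is $\|y\|/|g\cdot v|$, where $v$ is a unit vector in $\ker G$. A flat point therefore has $\|y\|\le s/4$ or $|g\cdot v|\ge K$.

Apply Lemmas 3.2(ii), 4.3 and 4.4(i), with $\eta=h/\kappa$. Half the mean number of flat points is at most
$$e^{C_0s^2}\Big(\frac{2048}{2049}+Cs+2\sqrt2\,e^{-K^2/4}\Big).$$
For a large absolute constant $K$, and all $s$ below an absolute constant $s_0$, this is at most $1-c$. So with probability at least $c$ there is at most one flat point.

Fix such an $\widehat M$. If $\Gamma_0$ stays in the ball of radius $t$, then $\rho\le t$ by Lemma 3.1. Otherwise its two arcs issuing from $0$ first reach the sphere at distinct points, and one of these is not flat. With probability at least $\phi/\pi$, the hyperplane $w^\perp$ separates this point from the initial direction of its arc. The arc then contains a solution.

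Hence $\Pr(\rho\le t)\ge c\phi/\pi$ for $s\le s_0$. Monotonicity in $s$ gives the lower bound for all $s\le1$. $\square$

To reach a probability close to one, we show that the curve points in many separated directions.

**Theorem 4.6** *For every $\varepsilon>0$ there are $s$ and $n_0$, depending only on $\varepsilon$, such that $\min\{n,\kappa g_*\}\ge n_0$ implies*
$$\Pr(\rho\le s/\kappa)\ge1-\varepsilon.$$

**Proof:** Let $n\to\infty$ and $\kappa g_*\to\infty$, so that $b\to0$. For each fixed $s$ and $t=s/\kappa$, we use only the following consequences of Lemmas 4.3 and 4.4:
$$\mu_t(\mathscr M)\le2e^{C_0s^2},\qquad\mu_t(\|y\|<s/4)\to0,\qquad\mu_t(\|y\|>K)\le C(s)K^{-4}.\tag{15}$$

For $\lambda>0$ put $R(\lambda)=\lambda(\widehat J^T\widehat J+\lambda I)^{-1}$. Given $3\le L\le n/2$, define $\lambda_L$ by $\operatorname{tr}R(\lambda_L)=L$, and set
$$f_L(x)=x^TR(\lambda_L)x/\|x\|^2.$$
Roughly, $f_L$ measures the part of $x$ along the $L$ least singular directions of $\widehat J$. It is nondecreasing in $L$ and 2-Lipschitz on the unit sphere. We work on the event $\|\widehat J\|_F^2\le2(n+1)^2$, whose probability tends to one. On this event Jensen's inequality gives $L\ge(n+1)\lambda_L/(\lambda_L+2n+2)$, so $\lambda_L\le4L$.

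In the coordinates (4), let $R_1(\lambda)=\lambda(G^TG+\lambda I)^{-1}$. The Sherman–Morrison formula yields
$$1-f_L(x)=\frac{\|y\|^2}{\|y\|^2+\omega},\qquad\omega=\lambda_L+g^TR_1(\lambda_L)g,\tag{16}$$
and also $\operatorname{tr}R_1\le\operatorname{tr}R\le\operatorname{tr}R_1+1$. Thus $R_1(\lambda_L)$ lies between the two matrices $R_1(\lambda)$ of traces $L-1$ and $L$. These two matrices do not depend on $g$, and their eigenvalues lie in $[0,1]$.

Apply Chebyshev's inequality to the first, and the bound $\mathbb E\exp(g^TR_1g/4)\le e^{L/2}$ to the second. For probabilities with respect to $g$, we get
$$\Pr(\omega\le L/4)\le12/L,\qquad\Pr(\omega\ge u,\ \lambda_L\le4L)\le e^{3L/2-u/4}.\tag{17}$$

Put $\delta=1/(256(C_0+1))$. We draw two conclusions about the points of $\Gamma$ of norm $s/\kappa$ from (15)–(17) and Lemma 3.2(ii).

(a) If $f_L>1-\delta$ and $\|y\|\ge s/4$, then $\omega\ge s^2/(32\delta)$. So the mean number of points with $f_L>1-\delta$ is at most $8e^{L-s^2}+o(1)$. For fixed $L$, this is small when $s$ is large.

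(b) If $f_L<1-\delta/2$, $\|y\|\le K$ and $L\ge8K^2/\delta$, then $\omega\le L/4$. So the mean number of points with $f_L<1-\delta/2$ is at most
$$2C(s)K^{-4}+8e^{C_0s^2}\sqrt{12/L}.$$
For fixed $s$, this is small when first $K$ and then $L$ are large.

Fix $k$. Using (a) and (b) alternately, choose increasing sequences $L_j$ and $s_j$ in the order $L_1=3,s_1,L_2,\dots,s_k,L_{k+1}$. They can be chosen, depending only on $k$ and $\varepsilon$, so that with probability at least $1-\varepsilon/2-o(1)$ every $x\in\Gamma$ of norm $s_j/\kappa$, $j\le k$, satisfies
$$f_{L_j}(x)\le1-\delta,\qquad f_{L_{j+1}}(x)\ge1-\delta/2.$$

Fix such an $\widehat M$. If $\Gamma_0$ stays in the ball of radius $s_k/\kappa$, Lemma 3.1 applies. Otherwise follow one arc from $0$ until it first reaches that radius, and pick points $x_j$ on it of norm $s_j/\kappa$. For $j<l$,
$$f_{L_l}(x_j)-f_{L_l}(x_l)\ge\delta/2,$$
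so the directions of the $x_j$ have mutual distances at least $\delta/4$.

If $\rho>s_k/\kappa$, all the numbers $w\cdot x_j$ have the same sign. By Lemma 4.2 this has probability at most $C/\log k$, which is below $\varepsilon/4$ for large $k$. $\square$

When $\kappa g_*$ is large, the mean number of nearby solutions depends on the data only through $\kappa$ and $\theta$, up to a vanishing error.

**Theorem 4.7** *Fix $s>0$. Along any sequence of problems with $\kappa g_*\to\infty$,*
$$\mathbb E\,\mathcal N(s/\kappa)=\sqrt{\frac{1+2\theta}{2\pi}}\int_0^se^{(2\theta-1)u^2/8}\,du+o(1).$$

**Proof:** Take $\kappa=1$. Lemma 4.3 transfers Lemma 4.4(ii) to $\mu_t$ and supplies uniform integrability. Since $\zeta$ and $\zeta'$ have the same distribution under $\mu_t$, the identity in (13) gives
$$t\Theta'(t)=\frac{2\theta-1}4\,t^2\,\Theta(t)+o(1).$$
In the same way,
$$\frac1{t^2}\int\|\zeta'\|\,d\mu_t=\frac{\sqrt{1+2\theta}}2\,\Theta(t)+o(1).$$
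The errors tend to zero pointwise and are bounded on compact subsets of $(0,\infty)$.

Integrate the first relation from a small $t_0$, and then let $t_0\to0$ using (14). This yields $\Theta(t)=e^{(2\theta-1)t^2/8}+o(1)$. Now insert the second relation into (5). By Theorem 4.5 the interval $[0,t_0]$ contributes at most $Ct_0$, and the formula follows. $\square$

**Remark 4.8** The main term in Theorem 4.7 is bounded in $s$ when $\theta<1/2$, and grows faster than exponentially when $\theta>1/2$. Both cases occur for $\sigma^*=(n,n-1,\dots,1)^T$. If $m=n+1$, then $\kappa^2\sim\pi^2n/3$ and $\theta=1$, so $\rho$ has order $n^{-1/2}$. If $m=2n$, then $\kappa^2\sim\pi^2n^2/6$ and $\theta\to0$, so $\rho$ has order $n^{-1}$. In the latter case the limiting mean tends to exactly one as $s\to\infty$.

**Remark 4.9** The usual Lipschitz argument can miss the correct order. Write $f(\mathbf c)=\sigma(A(\mathbf c))$ and $J=f'(\mathbf c^*)$. That argument certifies uniqueness within a radius at most $2/\|J^{-1}f''(\mathbf c^*)\|$. By (2),
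$$f''(\mathbf c^*)[v,v]=\sum_\alpha\langle F_\alpha,Mv\rangle^2a_\alpha,$$
and this tensor is independent of the Gaussian matrix $J$. In the first example of Remark 4.8, take $v$ to be the unit vector along $M^TF_{e_1-e_2}$. One term then has norm of order $n$, while the others sum to $O(\sqrt n)$ in probability. The certified radius is thus $O(n^{-1})$ in probability, although $\rho$ has order $n^{-1/2}$.

## 5 The Test Problems

In [1, Section 5], all of $A_0,\dots,A_n$ are Gaussian, $\mathbf c^*$ is random, and $\sigma^*$ is computed from $A(\mathbf c^*)$. The distribution of $\mathbf c^*$ is not specified there, and we take it to be standard Gaussian. In this section $n<m\le an$ for a fixed $a$, and constants may depend on $a$.

We first find the size of $\kappa$ for a Gaussian spectrum. The logarithm below arises because the number of gaps of size less than $u$ is of order $u^2$, as it is for symmetric matrices [8].

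**Lemma 5.1** *Let $\kappa$ and $g_*$ be formed from the singular values $\sigma$ of a standard Gaussian $m$-by-$n$ matrix. For every $\varepsilon>0$ there is $K$ such that, for large $n$, with probability at least $1-\varepsilon$,*
$$K^{-1}n^2\log n\le\kappa^2\le Kn^2\log n,\qquad g_*\ge1/(Kn).$$

**Proof:** The density of $\sigma$ is proportional to $e^{-\|\sigma\|^2/2}\prod_\alpha\alpha\cdot\sigma$. Let $\mathscr R'$ consist of the vectors $e_i\pm e_j$ in $\mathscr R$. We first show that
$$\mathbb E\,\#\{\alpha\in\mathscr R':\alpha\cdot\sigma<u\}\le n^2u^2/4.\tag{18}$$

Put $\psi(r)=\min\{1,r^2/u^2\}$ and $X=\sum_{\alpha\in\mathscr R'}\psi(\alpha\cdot\sigma)\,\alpha/(\alpha\cdot\sigma)$. The density vanishes on the boundary of its support, so integration by parts gives
$$\mathbb E[\operatorname{div}X+X\cdot h(\sigma)]=\mathbb E[X\cdot\sigma]\le n^2.$$
Write $\alpha\cdot\sigma=p-q$, with $p=\sigma_i$ and $q=\pm\sigma_j$. Then
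$$\alpha\cdot h(\sigma)=\frac2{p-q}-(p-q)T_\alpha,\qquad T_\alpha=\sum_\lambda\frac1{(p-\lambda)(q-\lambda)},$$
where $\lambda$ runs over $\pm\sigma_l$ ($l\ne i,j$) and $m-n$ zeros. Hence
$$\operatorname{div}X+X\cdot h(\sigma)=\frac4{u^2}\#\{\alpha\in\mathscr R':\alpha\cdot\sigma<u\}-\sum_{\alpha\in\mathscr R'}\psi(\alpha\cdot\sigma)T_\alpha.$$

The last sum is nonpositive. Indeed, its terms with $\lambda=0$ combine into multiples of $\psi(\sigma_i-\sigma_j)-\psi(\sigma_i+\sigma_j)\le0$. The other terms can be grouped by triples of points, up to a common change of sign. A triple with consecutive gaps $r,r'$ contributes
$$\frac{\psi(r)}{r'(r+r')}+\frac{\psi(r')}{r(r+r')}-\frac{\psi(r+r')}{rr'}\le0.$$
This proves (18).

By (18), all $\alpha\cdot\sigma$ with $\alpha\in\mathscr R'$ exceed $n^{-2}$ with probability tending to one. Restricted to this event, the first sum in (1) has mean $O(n^2\log n)$.

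Next, $\sum_i\sigma_i^{-2}$ is the sum of the inverse squared distances from each column to the span of the others. Each squared distance has law $\chi^2_{m-n+1}$. Truncating these at $n^{-2}$ gives $\sum_i\sigma_i^{-2}=O(n\log n/(m-n))$ in probability. This proves the upper bound for $\kappa$ and, together with (18), the bound for $g_*$.

For the lower bound, put $x_i=\sqrt n\,\sigma_i$ and $D_i=\sum_{j\ne i}(x_i-x_j)^{-2}$. Let $n_l$ be the number of points in $[l,l+1)$. By (18), $\mathbb E\sum_ln_l^2\le Cn$. Pairs at distance at least one contribute at most $C\sum_ln_l^2$ to $\sum_iD_i$. Applying (18) to the closer pairs, we obtain
$$\mathbb E\sum_i\min\{D_i,K\}\le Cn\log K\qquad(K\ge2).$$

Call a multiple $i\le n-2$ of three *good* if
$$D_{i-1}\le K,\qquad D_{i+1}\le K,\qquad x_{i-1}-x_{i+1}\le K,\qquad x_{i+1}^2\ge n/K.$$
The preceding estimate, the bound $\mathbb Ex_1\le Cn$, and (18) with $u=K^{-1/2}$ show that on average $O(1+n/\sqrt K)$ of these indices are not good. For large $K$ and $n$, there are therefore at least $n/4$ good indices with probability at least $1-\varepsilon/4$.

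Now resample $x_3,x_6,\dots$ successively, each from its conditional law given all the other points. This preserves the joint law. The conditional density of $x_i$ on $(x_{i+1},x_{i-1})$ is proportional to
$$(x-x_{i+1})(x_{i-1}-x)e^{-V(x)},\qquad 0\le V''\le\sum_{|j-i|\ge2}\frac1{(x-x_j)^2}+\frac m{x^2}+\frac1n.$$
Suppose that $i$ was good initially. Every other moving point has a fixed neighbour closer to this interval, so the sum is at most $4K$ throughout the resampling. Thus $V$ differs from an affine function by an amount bounded in terms of $K$.

An exponential tilt moves the beta density $6v(1-v)$ stochastically toward one endpoint. Consequently, conditionally on the past, the new distance $\ell_i$ from $x_i$ to its nearer neighbour satisfies
$$\Pr(\ell_i\le u)\ge c_Ku^2,\qquad0<u\le1.$$

It follows that $\sum_i\ell_i^{-2}$ stochastically dominates a sum of $\lceil n/4\rceil$ independent variables with tail $c_K/v$ on $1\le v\le n$, truncated at $n$. Each has mean at least $c_K\log n$ and variance $O(n)$. By Chebyshev's inequality their sum exceeds $c_Kn\log n/8$ with probability tending to one. Finally, $\kappa^2\ge n\sum_i\ell_i^{-2}$ for the resampled spectrum. $\square$

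In the test problems $A(\mathbf c^*)$ is correlated with the basis matrices. A linear change of variables removes this correlation.

**Theorem 5.2** *Let $A_0,\dots,A_n$ and $\mathbf c^*$ have independent standard Gaussian entries, let $\sigma^*=\sigma(A(\mathbf c^*))$, and suppose that $n<m\le an$. For every $\varepsilon>0$ there is $K=K(\varepsilon,a)$ such that, for all large $n$,*
$$\Pr\Big(\frac1{K\sqrt{n\log n}}\le\rho\le\frac K{\sqrt{n\log n}}\Big)\ge1-\varepsilon.$$

**Proof:** Put $\ell^2=1+\|\mathbf c^*\|^2$, $Z=A(\mathbf c^*)/\ell$ and $H=(I+\mathbf c^*\mathbf c^{*T})^{1/2}$. Gaussian regression gives
$$A_j=c_j^*Z/\ell+\sum_l(H^{-1})_{jl}E_l,$$
where $Z,E_1,\dots,E_n,\mathbf c^*$ are independent and standard Gaussian. For $\mathbf c=\mathbf c^*+\ell Hx$,
$$\frac{A(\mathbf c)}\ell=Z+\sum_jx_j(E_j+c_j^*Z),\qquad\|\mathbf c-\mathbf c^*\|^2=\ell^2\big(\|x\|^2+(\mathbf c^*\cdot x)^2\big).\tag{19}$$

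Fix $Z$ satisfying the bounds of Lemma 5.1 and $\|Z\|_F\ge\sqrt N/2$. We may take $Z=\operatorname{diag}(\sigma)$, and we let $\mathscr G$, $h$ and $\kappa$ refer to $\sigma$. Then $\kappa g_*\to\infty$ and $N/\kappa^2\to0$.

Let $\mathcal L$ multiply the component along $Z$ by $(1+\|\sigma\|^2)^{-1/2}$ and fix $Z^\perp$. The matrices $\mathcal L(E_j+c_j^*Z)$ are independent and standard Gaussian. We are therefore in the setting of Section 3, with $\mathscr M=\mathcal L(\mathscr G-Z)$. We generate the extra column there from independent $E_{n+1}$ and $c_{n+1}^*$.

With probability tending to one, $\|\mathbf c^*\|\le2\sqrt n$ and $\|\sum_jx_jE_j\|_F\le3\sqrt N\|x\|$ for all $x$, also with the extra column. Fix $s$, and consider a solution or a curve point with $t=\|x\|\le s/\kappa$. Its chord $z=\sum_jx_j(E_j+c_j^*Z)$ has norm $o(\|\sigma\|)$. Since $\mathscr G$ lies on a sphere, the component of $z$ along $Z$ is $z_0=-\|z\|^2/(2\|\sigma\|)=o(\|z\|)$. Hence, for large $n$,
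$$\|z\|\le4\sqrt N\,t,\qquad|\mathbf c^*\cdot x|\le14t,\qquad z_0^2/t^2\le256Ns^2/\kappa^2\to0.\tag{20}$$
It is thus enough to count points with $\|z\|\le4\sqrt N\,t$.

The contraction $\mathcal L$ increases neither volumes nor distances to tangent spaces, and $\|\mathcal Lz\|^2\ge\|z\|^2-z_0^2$. On the points counted, the measure $\mu_t$ of $\mathscr M$ is therefore at most twice the image of the measure $\mu_t$ of $\mathscr G-Z$. By (5) and Theorem 4.5, for $s\le1$, a nonzero solution with $\|x\|\le s/\kappa$ exists with probability at most $Cs+o(1)$.

For the opposite bound, note that $\mathcal L$ leaves the normal space at $0$ unchanged. Let $\eta$ be the unit vector along the projection of $h$ onto $\sigma^\perp$. Since $h\cdot\sigma=d$,
$$(\eta\cdot h)^2=\kappa^2-d^2/\|\sigma\|^2=(1-o(1))\kappa^2.$$
The vector $y$ associated with $\mathscr M$ satisfies $\eta\cdot\zeta\le t\|y\|\le\|\zeta\|$. Lemmas 4.3 and 4.4(i) thus give all three estimates (15) for the points counted. The proof of Theorem 4.6 then produces a nonzero solution with $\|x\|\le s/\kappa$, with probability as close to one as desired when $s$ and then $n$ are large.

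By (19) and (20), $\rho$ has order $\ell/\kappa$ in probability. Since $\ell/\sqrt n\to1$ in probability, Lemma 5.1 completes the proof. $\square$

For $n=60$ we have $(n\log n)^{-1/2}\approx0.064$. In [1, Table 3], both algorithms recover $\mathbf c^*$ from distance $0.046$, and both fail when one more decimal is removed from the initial guess. This is consistent with Theorem 5.2, although the theorem neither specifies $K$ nor describes individual runs.

## 6 Concluding Remarks

For Gaussian basis matrices with $m>n$, the separation of solutions of the ISVP is governed by the mean curvature (1). On the test problems of Theorem 5.2, any iteration that fixes solutions has a ball of convergence to $\mathbf c^*$ of radius $O((n\log n)^{-1/2})$ in probability. Conversely, an exact solution found within a small multiple of that distance is $\mathbf c^*$ itself with high probability.

Theorem 4.5 holds for every positive and distinct spectrum, but we do not know whether the conditions on $n$ and $\kappa g_*$ can be removed from Theorem 4.6. We have also not treated $m=n$. There $\mathscr G$ has two components, at distance $2\sigma_n^*$ from each other, and (1) does not detect this distance.
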